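\documentclass[reqno,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\numberwithin{equation}{section}
\usepackage[authoryear,square]{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{\textbf{A Short Privacy Proof for\\ Gradient Perturbed Off-Policy Evaluation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Off-policy evaluation can be made differentially private by adding Gaussian noise to the gradients of randomly sampled trajectories. The existing arguments for the required noise level expand a power of a likelihood ratio and must then control what the expansion leaves over. We give a short, self-contained proof of the privacy theorem of Xie, Thomas and Miklau that needs no such expansion. Each moment of the likelihood ratio is compared with the preceding one, using the fact that the privacy loss is a Lipschitz function of the output. The proof has explicit constants and applies at every sampling rate. We also show that the parameter values it excludes from the original statement contain counterexamples.
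\end{abstract}

\section{Introduction}

The trajectories used in reinforcement learning often record the history of a person, such as a patient's course of treatment. A value function fitted to these trajectories should reveal little about any one of them. \citet{balle2016} obtained such a guarantee for on-policy evaluation. \citet{xie2019} then introduced \emph{gradient perturbed off-policy evaluation} (GPOPE). Their main theorem says that $N$ iterations on $m$ trajectories are $(\varepsilon,\delta)$-differentially private at a noise scale of order $\sqrt{N\log(1/\delta)}/(m\varepsilon)$. It is the counterpart, for one sampled trajectory per step, of the theorem of \citet{abadi2016} for private stochastic gradient descent.

The difficulty in these theorems is to show that the privacy cost of one step is \emph{quadratic} in the sampling rate, uniformly over a long range of moments. Earlier analyses use a binomial or Taylor expansion \citep{abadi2016,bun2018,wang2019,mironov2019,steinke2022,birrell2024}. The linear term cancels, the quadratic term has the desired size, and much of the effort goes into the rest. The proof of \citet{xie2019} starts from the general subsampling theorem of \citet{wang2019} and drops the terms beyond the quadratic one without bounding them.

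We take a different route. The difference between two consecutive moments of the likelihood ratio contains one factor of the sampling rate, and the gradient of the likelihood ratio contains another. Putting these together gives a one-step recursion for the moments, from which the theorem follows. No result from the privacy literature is assumed.

Sections~\ref{sec:ope} and~\ref{sec:dp} fix notation, and Section~\ref{sec:alg} recalls GPOPE. Section~\ref{sec:priv} states the theorem and compares the argument with earlier ones. Section~\ref{sec:range} explains why the hypotheses take the form they do, and Section~\ref{sec:disc} concludes. The complete privacy proof is Appendix~\ref{app:priv}.

\section{Background: Off-Policy Evaluation}
\label{sec:ope}

A \emph{trajectory} $x=\{(S_t,A_t,R_t,S_{t+1})\}_{t=0}^{\tau}$ lists the states, actions and rewards observed under a behavior policy $\pi_b$. The task is to approximate the value function of another policy $\pi$, with discount factor $\gamma$, by $\theta^\intercal\phi(s)$, where $\phi(s)\in\mathbb R^n$ is a feature vector. With $\phi_t=\phi(S_t)$ and $\rho_t=\pi(S_t,A_t)/\pi_b(S_t,A_t)$, set
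\[
\widehat A_x=\frac1\tau\sum_{t=0}^{\tau}\rho_t\phi_t(\phi_t-\gamma\phi_{t+1})^\intercal,\qquad
\widehat b_x=\frac1\tau\sum_{t=0}^{\tau}\rho_t\phi_tR_t,\qquad
\widehat C_x=\frac1\tau\sum_{t=0}^{\tau}\phi_t\phi_t^\intercal .
\]
The GTD2 method \citep{sutton2009,liu2015} maintains $\theta$ and a dual vector $w\in\mathbb R^n$, and steps against the primal-dual gradient
\[
B_x(\theta,w)\coloneqq\bigl(-\widehat A_x^\intercal w,\ \ \widehat A_x\theta+\widehat C_xw-\widehat b_x\bigr)\in\mathbb R^{2n}.
\]
The form of $B_x$ matters only for the counterexamples of Section~\ref{sec:range}.

\section{Background: Differential Privacy}
\label{sec:dp}

A data set is a nonempty finite list of trajectories. We allow both of the usual meanings of ``differing in one point''.

\begin{definition}[\textbf{Adjacency}]
Two data sets are adjacent if one of them has $m$ trajectories and the other results from it by replacing, adding or deleting a single trajectory.
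\end{definition}

\begin{definition}[\textbf{Differential Privacy}, \citealp{dwork2006}]
A randomized mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if
$\Pr(\mathcal M(d)\in E)\le e^{\varepsilon}\Pr(\mathcal M(d')\in E)+\delta$
for all adjacent $d,d'$ and all measurable sets $E$.
\end{definition}

Throughout, $\|\cdot\|$ is the Euclidean norm, logarithms are natural, and integrals are with respect to Lebesgue measure.

\section{The Differentially Private Algorithm}
\label{sec:alg}

Algorithm~\ref{alg} is the method of \citet{xie2019}. All inputs other than $d$ are chosen without looking at $d$. The random draws are independent and are not released. Our guarantee covers the release of all the iterates.

\begin{algorithm}[ht]
\caption{GPOPE \citep{xie2019}}
\label{alg}
\textbf{Input:} data set $d$, starting point $(\theta_1,w_1)$, step sizes $\beta_1,\dots,\beta_N$, clipping level $h>0$, noise scale $\sigma>0$.
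\begin{algorithmic}[1]
\FOR{$i=1$ \textbf{to} $N$}
\STATE Draw $x$ uniformly from $d$, and draw $\zeta_i\sim\mathcal N(0,\sigma^2\mathbf I_{2n})$.
\STATE $\bar B_x\leftarrow B_x(\theta_i,w_i)/\max\{1,\|B_x(\theta_i,w_i)\|/h\}$.
\STATE $(\theta_{i+1},w_{i+1})\leftarrow(\theta_i,w_i)-\beta_i(\bar B_x+h\zeta_i)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Privacy Analysis}
\label{sec:priv}

We prove the privacy theorem in the following explicit form.

\begin{theorem}
\label{thm:main}
Let $m,N\ge1$, $0<\varepsilon\le N/m^2$ and $0<\delta<1$. Algorithm~\ref{alg} is $(\varepsilon,\delta)$-differentially private whenever
\[
\sigma\ \ge\ \frac{8\sqrt{N\max\{\log(1/\delta),\varepsilon\}}}{m\varepsilon}.
\]
\end{theorem}

Theorem~1 of \citet{xie2019} asserts that, once $m$ and $N$ are fixed, there are constants $c_1,c_2>0$ for which
\begin{equation}
\label{eq:xtm}
\varepsilon<\frac{c_1N}{m^2}\quad\text{and}\quad
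\sigma\ge\frac{c_2\sqrt{N\log(1/\delta)}}{m\varepsilon}
\quad\Longrightarrow\quad(\varepsilon,\delta)\text{-differential privacy}.
\end{equation}
One may read this with absolute constants, or literally, with constants that depend on $m$ and $N$. The next statement addresses both readings.

\begin{corollary}
\label{cor:xtm}
Implication \eqref{eq:xtm} holds
\begin{enumerate}
\item[(a)] with $c_1=1$ and $c_2=8$, for all $m,N\ge1$ and all $0<\delta\le e^{-\varepsilon}$;
\item[(b)] with $c_1=\min\{1,\frac{m^2}{N}(1-\frac1m)^N\}$ and $c_2=8$, for all $m\ge2$, $N\ge1$ and $0<\delta<1$.
\end{enumerate}
\end{corollary}

Section~\ref{sec:range} shows that (a) without a restriction on $\delta$, and (b) at $m=1$, are false for every choice of constants.

The proofs are in Appendix~\ref{app:priv}, and we outline them here. Let $y_i\coloneqq(\bar B_x+h\zeta_i)/(h\sigma)$ be the rescaled noisy gradient of iteration $i$. The iterates are a function of $y_1,\dots,y_N$ that does not involve the data, so it suffices to protect this sequence. We measure the cost of one step as \citet{abadi2016} do.

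\begin{definition}[\textbf{Privacy Loss and Its Moments}]
\label{def:mom}
Fix adjacent $d,d'$, an iteration $i$, and values of $y_1,\dots,y_{i-1}$. Let $P$ and $Q$ be the conditional densities of $y_i$ under $d$ and $d'$. The likelihood ratio is $L\coloneqq P/Q$, the privacy loss is $\log L$, and $M_k\coloneqq\int PL^k$ for integers $k\ge0$.
\end{definition}

\begin{lemma}
\label{lem:mom}
For all $m\ge1$, all $\sigma>0$ and all integers $\lambda\ge1$,
\[
\log M_\lambda\ \le\ \frac{4\lambda(\lambda+1)}{m^2\sigma^2}\,e^{8\lambda/\sigma^2}.
\]
\end{lemma}

The proof starts from the identity $M_k-M_{k-1}=\int(P-Q)L^k$. To pass from $Q$ to $P$, one moves mass at most $1/m$ over a distance at most $2/\sigma$. The integral is therefore controlled by $1/m$ times the gradient of $L^k$, and $\nabla L$ carries a second factor $1/m$. Since $\log L$ is Lipschitz, the remaining integral is comparable to $M_{k-1}$. Theorem~\ref{thm:main} then follows by multiplying over the iterations and applying Markov's inequality.

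Bounds of this order are known, and our contribution is the proof. \citet{abadi2016} reduce to one dimension and estimate the terms of a binomial expansion for each ordering of the two data sets. \citet{wang2019} control such an expansion through ternary divergences. The closest closed-form results are those of \citet{bun2018}, \citet{mironov2019} and \citet[Section~6.6]{steinke2022}, which use a second-order estimate where the likelihood ratio is moderate and a separate estimate where it is large. The last two treat Poisson sampling with addition or deletion, and need a further argument to handle the reverse ordering. For replacement, \citet{birrell2024} bound the remainder of a Taylor expansion in the sampling rate, and \citet{bok2026} reduces the worst case to a family of planar mixtures. These works variously provide better constants, a longer range of $\lambda$, or more general mechanisms. Theorem~\ref{thm:main} needs none of these refinements. The proof of Lemma~\ref{lem:mom} has no dimension reduction, remainder term or splitting of an integral, and one calculation covers both orderings and both notions of adjacency.

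The ingredients are classical. The Lipschitz bound on $\log L$ comes from Tweedie's formula \citep[see][]{efron2011}, and \citet{lee2026} use the same bound in differential inequalities that compare divergences of Gaussian mixtures. Combining the regularity of a smoothed log-density with a coupling is an idea found in \citet{polyanskiy2016}. The passage from moments to $(\varepsilon,\delta)$-privacy, which we reprove, is due to \citet{abadi2016}; see also \citet{mironov2017}. We are not aware of an earlier use of the recursion between consecutive moments for this problem.

\section{Parameter Range Analysis}
\label{sec:range}

The restrictions in Corollary~\ref{cor:xtm} are not artifacts of our method.

\begin{proposition}
\label{prop:false}
Let $c_1,c_2>0$ be arbitrary. Implication \eqref{eq:xtm} fails on some instance of Algorithm~\ref{alg} in each of the following situations:
\begin{enumerate}
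\item[(a)] $m\ge1$ and $\delta\in(0,1)$ are arbitrary, $\varepsilon$ is sufficiently large, and $N$ is sufficiently large given $\varepsilon$;
\item[(b)] $m=1$, $N\ge1$ and $0<\varepsilon<c_1N$ are arbitrary, and $\delta$ is sufficiently close to $1$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:range} and plays no part in the privacy proof. In situation (a) the noise scale tends to infinity with $N$, so requiring $\sigma$ to exceed a constant would not repair the statement.

\section{Discussion and Conclusion}
\label{sec:disc}

The privacy of GPOPE follows from two elementary properties of Gaussian mixtures and a recursion between consecutive moments. The argument uses only the bound $\|\bar B_x\|\le h$, so it applies to any adaptive method that perturbs the clipped gradient of one uniformly sampled record per step. We have not optimized the constant $8$, and numerical accountants remain the better tool for calibrating noise in practice. The convergence bounds of \citet{xie2019} are separate results, which we have not revisited.

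\clearpage
\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Proofs in Privacy Analysis}
\label{app:priv}

Let $K\subset\mathbb R^{2n}$ be the closed ball of radius $1/\sigma$ about the origin, and let $\Delta\coloneqq2/\sigma$ be its diameter. Let $Z$ be a standard Gaussian vector, with density $g$. By a \emph{mixture} we mean the density of $U+Z$, where the \emph{center} $U$ is a $K$-valued random vector independent of $Z$. An average of mixtures is again a mixture.

\begin{lemma}
\label{lem:mix}
Let $F$ and $G$ be mixtures.
\begin{enumerate}
\item[(a)] $\|\nabla\log(F/G)\|\le\Delta$ everywhere.
\item[(b)] If $H>0$ and $\log H$ is $\kappa$-Lipschitz, then $\int FH\le e^{\kappa\Delta}\int GH<\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ and $V$ be centers of $F$ and $G$, with $(U,V)$ independent of $Z$.

(a) Since $F(y)=\mathbf E[g(y-U)]$, we have
\[
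y+\nabla\log F(y)=\frac{\mathbf E[U\,g(y-U)]}{\mathbf E[g(y-U)]}\in K,
\]
because $K$ is closed and convex. Subtract the same expression for $G$.

(b) Take expectations in $H(U+Z)\le e^{\kappa\Delta}H(V+Z)$. They are finite because $H(y)\le H(0)e^{\kappa\|y\|}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:mom}}

\begin{proof}
The values $y_1,\dots,y_{i-1}$ determine $(\theta_i,w_i)$. Each trajectory $x$ then gives a mixture $g_x(y)\coloneqq g(y-\bar B_x/(h\sigma))$, and $P$ and $Q$ are the averages of $g_x$ over $d$ and $d'$. Consequently
\begin{equation}
\label{eq:diff}
P-Q=q\,(F-G)\qquad\text{for some mixtures $F,G$ and some }0<q\le1/m.
\end{equation}
Indeed, if $d$ has $x$ where $d'$ has $x'$, then $P-Q=(g_x-g_{x'})/m$. If $d$ is $d'$ with $x$ added, then $P-Q=(g_x-Q)/|d|$. Exchanging $d$ and $d'$ only exchanges $F$ and $G$.

Let $W$ be the mixture $(F+G)/2$. Since $L=1+q(F/Q-G/Q)$, Lemma~\ref{lem:mix}(a) gives
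\begin{equation}
\label{eq:grad}
\|\nabla L\|\le q\Delta\Bigl(\frac FQ+\frac GQ\Bigr)=2q\Delta\,\frac WQ .
\end{equation}
Let $U$ and $V$ be centers of $F$ and $G$, and let $u$ be uniform on $[0,1]$, with $U,V,u,Z$ independent. Let $T$ be the mixture with center $uU+(1-u)V$. For $k\ge1$ we have $M_{k-1}=\int QL^k$, so by \eqref{eq:diff},
\begin{align*}
M_k-M_{k-1}
&=q\,\mathbf E\bigl[L^k(U+Z)-L^k(V+Z)\bigr]\\
&\overset{\text{(i)}}{\le}q\Delta\int T\,\|\nabla(L^k)\|\\
&\overset{\text{(ii)}}{\le}2kq^2\Delta^2\int T\,\frac WQ\,L^{k-1}\\
&\overset{\text{(iii)}}{\le}2kq^2\Delta^2e^{k\Delta^2}\int W L^{k-1}\\
&\overset{\text{(iv)}}{\le}2kq^2\Delta^2e^{(2k-1)\Delta^2}M_{k-1}.
\end{align*}
Step (i) integrates the gradient along the segment from $V+Z$ to $U+Z$, whose length is at most $\Delta$. Step (ii) is \eqref{eq:grad}. Step (iii) uses Lemma~\ref{lem:mix}(b) to replace $T$ by $Q$: the function $(W/Q)L^{k-1}$ is a product of $k$ ratios of mixtures, so its logarithm is $k\Delta$-Lipschitz by Lemma~\ref{lem:mix}(a). Step (iv) replaces $W$ by $P$ in the same way, with $H=L^{k-1}$ and $\kappa=(k-1)\Delta$.

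Since $M_0=1$ and $\log(1+z)\le z$, we conclude that
\[
\log M_\lambda\le\sum_{k=1}^{\lambda}2kq^2\Delta^2e^{2\lambda\Delta^2}
=\lambda(\lambda+1)\,q^2\Delta^2e^{2\lambda\Delta^2}.
\]
Substituting $q\le1/m$ and $\Delta=2/\sigma$ gives the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Put $\ell\coloneqq\max\{\log(1/\delta),\varepsilon\}$ and $\lambda\coloneqq\lceil2\ell/\varepsilon\rceil$. Then $\lambda+1\le4\ell/\varepsilon$, so the hypotheses on $\sigma$ and $\varepsilon$ give
\[
\sigma^2\ \ge\ 16(\lambda+1)\frac{N}{m^2\varepsilon}\ \ge\ 16\lambda .
\]
By Lemma~\ref{lem:mom}, at every iteration and for every history,
\[
\log M_\lambda\le\frac{\lambda\varepsilon}{4N}\,e^{1/2}\le\frac{\lambda\varepsilon}{2N}.
\]
Let $p$ and $p'$ be the joint densities of $(y_1,\dots,y_N)$ under $d$ and $d'$. Each is the product of its $N$ conditional densities. Integrating out $y_N,\dots,y_1$ in that order therefore yields $\int p\,(p/p')^\lambda\le e^{\lambda\varepsilon/2}$. For any measurable $E$, Markov's inequality now gives
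\[
\int_Ep-e^\varepsilon\int_Ep'
\ \le\ \int_{\{p>e^\varepsilon p'\}}p
\ \le\ e^{-\lambda\varepsilon}\int p\,(p/p')^\lambda
\ \le\ e^{-\lambda\varepsilon/2}\ \le\ e^{-\ell}\ \le\ \delta .
\]
Every event about the iterates is an event about $(y_1,\dots,y_N)$, so the theorem follows.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:xtm}}

\begin{proof}
Part (a) is Theorem~\ref{thm:main} with $\varepsilon\le\log(1/\delta)$. For (b), put $\eta\coloneqq(1-1/m)^N>0$, so that the hypothesis on $\varepsilon$ reads $\varepsilon<\min\{N/m^2,\eta\}$. If $\delta\le1-\eta$, then $\delta\le e^{-\varepsilon}$ and (a) applies. Otherwise, couple the runs on $d$ and $d'$ so that they use the same noise and, independently at each iteration, draw the same trajectory with probability at least $1-1/m$. Their outputs then differ with probability at most $1-\eta<\delta$.
\end{proof}

\section{Proofs in Parameter Range Analysis}
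\label{app:range}

\subsection{Proof of Proposition~\ref{prop:false}}

\begin{proof}
Take $n=1$, $h=1$, $\beta_i=1$, $\theta_1=w_1=0$ and $\pi=\pi_b$. Put $s\coloneqq c_2\sqrt{\log(1/\delta)}/\varepsilon$ and $\sigma=s\sqrt N/m$, the smallest noise scale allowed by \eqref{eq:xtm}.

Let the data set $d_r$ contain $m-1$ fixed trajectories whose features, and hence gradients, vanish. Let its last trajectory have $\tau=1$, $\phi_0=1$, $\phi_1=\phi_2=0$ and $R_0=r$. The gradient of this trajectory is $(-w,\theta+w-r)$. After clipping it tends to $(0,\mp1)$ as $r\to\pm\infty$, uniformly on bounded sets of $(\theta,w)$. For fixed random draws, clipping keeps the iterates bounded uniformly in $r$. Hence $w_{N+1}$ converges in distribution to $\pm J+\sigma\sqrt N\,Z$, where $J\sim\mathrm{Binomial}(N,1/m)$ counts the draws of the last trajectory and $Z\sim\mathcal N(0,1)$ is independent of $J$.

As $r\to\infty$, the probabilities of $\{w_{N+1}>0\}$ under the adjacent data sets $d_r$ and $d_{-r}$ thus tend to $1-a$ and $a$, where
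\[
a\coloneqq\Pr(mJ/N+sZ\le0).
\]
So privacy fails for some finite $r$ as soon as $(1+e^\varepsilon)a<1-\delta$. We have $a=\Pr(Z\ge1/s)$ when $m=1$. For any fixed $m$, the law of large numbers gives $a\to\Pr(Z\ge1/s)$ as $N\to\infty$. Since $\Pr(Z\ge1/s)\le\frac12e^{-1/(2s^2)}$ and $1+e^\varepsilon\le2e^\varepsilon$, in both situations it suffices that
\[
\exp\Bigl(\varepsilon-\frac{\varepsilon^2}{2c_2^2\log(1/\delta)}\Bigr)<1-\delta .
\]
For fixed $\delta$ this holds for all large $\varepsilon$, and then $\varepsilon<c_1N/m^2$ for all large $N$. This proves (a). For fixed $\varepsilon$ it holds for all $\delta$ close to $1$, because $\log(1/\delta)\sim1-\delta$ makes the left side exponentially small in $1/(1-\delta)$. This proves (b).
\end{proof}

\end{document}
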